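# Reliability Analysis with Independent Inputs: How Many Observations Does a Safety Margin Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system is to be certified if its probability of failure is below an acceptable risk $\alpha$, while the law of its $d$ inputs is known only through $n$ observations. Perrin, Reygner and Chabridon proposed a safety margin for this problem and proved that the resulting decision is consistent as $n\to\infty$. We give finite-sample guarantees for arbitrary failure domains. We assume that the inputs are independent, that their densities lie in known classes, and that the number of code evaluations is not limited. For every convex class of marginals, a one-dimensional modulus determines the number of observations needed to separate the risks $\alpha$ and $\alpha/2$ in all dimensions, up to universal constants and the replacement of $\alpha$ by a fixed power. For $s$-Hölder densities on $[0,1]$ that are bounded below, this number has the exact order $(\log(1/\alpha)/\log\log(1/\alpha))^{1+1/s}$ at a fixed confidence level. For classes that are not convex, we reduce the upper bound to a problem with a single input. This gives sample sizes polylogarithmic in $d/\alpha$ for Gaussian, lognormal, Gumbel and Weibull inputs with parameters in a compact set.

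*Keywords:* Reliability Analysis, Probability of Failure, Safety Margins, Sample Complexity, Entropy

## 1. Introduction

Consider a system described by a deterministic code $y$, which fails when its input vector falls in the domain $\mathcal F=\{\boldsymbol x\in\mathbb R^d: y(\boldsymbol x)\le s^\star\}$. The input $\boldsymbol X$ is random, and its law $\mu$ is known only through $n$ independent observations. A safety demonstration must estimate $p_{\rm f}=\mu(\mathcal F)$ and then decide whether it is below an acceptable risk $\alpha$.

Perrin, Reygner and Chabridon [13] cast this decision as a statistical test with a safety margin. They show that the test is consistent if the estimator of $p_{\rm f}$ is uniformly consistent. They also show that resampling from a fitted input law gives such an estimator, under a hypothesis on the fitted joint law [13, Propositions 2 and 4]. These are limits in $n$ with $d$, $\mathcal F$ and $\alpha$ fixed, and crude Monte Carlo satisfies them too. They leave open when a system can be certified with $n\ll1/\alpha$, and how the answer depends on $d$.

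Three other lines of research bear on this question:

- The first studies the sensitivity of rare events to the input law. The bounds of [1, 2] involve divergences between joint laws, which add up over independent inputs. Data requirements for exceedances of i.i.d. sums are examined in [8].
- The second exploits independence, through products of empirical measures [11], structured ambiguity sets [4], or bias reduction for smooth functionals [10]. A product of empirical measures reduces to crude Monte Carlo when $d=1$, and the error bounds of [10] are additive and depend on the dimension.
- The third shows that two-point lower bounds are sharp for linear functionals on convex models [5, 9, 14]. This is the closest theory to ours, but it does not apply directly, because a set of product measures is generally not convex.

We assume that the inputs are **independent**, as in both test cases of [13], and we assume nothing about $\mathcal F$ beyond measurability. Theorem 1 characterizes the required sample size, uniformly in $d$, for every convex class of marginals. Theorem 2 treats arbitrary classes, and replaces the hypothesis of [13] on the joint law by a condition on one input at a time. To our knowledge, both results are new.

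We count only observations. The code may be evaluated without limit, which corresponds to the inner limit $m\to\infty$ in [13, Proposition 4].

Section 2 recalls the decision criterion and introduces a nested estimator. Sections 3 and 4 apply it to convex and to arbitrary marginal models. Section 5 works out examples, and Section 6 concludes. The proofs are in Appendix A.

**Notations.** A *marginal model* $\mathcal Q$ is a set of laws on $\mathbb R$ that have densities. The input model is
$$\mathcal P=\{P_1\otimes\cdots\otimes P_d: P_j\in\mathcal Q_j\},$$
and $\mathcal F$ is any Borel set. We write $Pg=\int g\,dP$ and $\operatorname{Ent}_P(g)=P(g\log g)-Pg\log Pg$. Throughout, $0<\alpha\le10^{-2}$, $0<\beta\le1/8$ and $0<\rho\le1/4$, and
$$L=\log(1/\alpha),\qquad \kappa=\rho^2/625,\qquad a=\kappa\alpha,\qquad \ell=\log(1/a).$$
For $\rho=1/4$ we have $\ell\le3L$. We let $r_\beta$ be the smallest odd integer that is at least $8\log(1/\beta)$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

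## 2. Statistical test formalism and nested estimation

### 2.1. Safety margins for a finite sample

**Decision Criterion 1** ([13]). *Given an estimator $\widehat P_n$, the system is certified if $\widehat P_n+c^*<\alpha$, where*
$$c^*=\inf\Big\{c\in[0,\alpha]:\sup_{\mu\in\mathcal P,\ \mu(\mathcal F)\ge\alpha}\mathbb P_\mu(\widehat P_n+c<\alpha)\le\beta\Big\}.$$

In place of uniform consistency we use a relative, non-asymptotic property.

**Definition 1** (Accuracy). *The estimator $\widehat P_n$ is $\rho$-accurate if, for all $\mu\in\mathcal P$,*
$$\mathbb P_\mu\big(|\widehat P_n-p_{\rm f}|\ge\rho\max(p_{\rm f},\alpha)\big)\le\beta .$$

For such an estimator, $p_{\rm f}\ge\alpha$ implies $\widehat P_n>(1-\rho)\alpha$ with probability at least $1-\beta$. Likewise, $p_{\rm f}\le(1-2\rho)\alpha$ implies $\widehat P_n<(1-\rho)\alpha$ with probability at least $1-\beta$. Therefore
$$c^*\le\rho\alpha,\qquad\text{and}\qquad \mathbb P_\mu(\text{certification})\ge1-\beta\ \text{ if }p_{\rm f}\le(1-2\rho)\alpha. \tag{1}$$
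Both error probabilities remain at most $\beta$ if $c^*$ is replaced by the explicit margin $\rho\alpha$.

To measure optimality, let $n^*(\mathcal Q,\alpha,\beta)$ be the smallest $n$ with the following property. For every $d$ and every $\mathcal F\subset\mathbb R^d$, with $\mathcal Q_1=\dots=\mathcal Q_d=\mathcal Q$, some test based on $n$ observations certifies with probability at most $\beta$ when $p_{\rm f}\ge\alpha$, and at least $1-\beta$ when $p_{\rm f}\le\alpha/2$. The test may be randomized and may depend on $\mathcal F$. The marginals need not be equal.

### 2.2. Construction of a new estimator of $p_{\rm f}$

A *rule of size $k$* assigns a number $T(g)\in[0,1]$ to a function $g$ of one variable, using $k$ observations of that variable and possibly auxiliary randomness. We require $T(g_z)$ to be jointly measurable in $z$ and the data whenever $g_z(x)$ is jointly measurable. A rule need not be linear in $g$. Let $\mathcal G_a$ be the set of Borel functions $\mathbb R\to[a,1]$.

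**Definition 2** (Entropic rule). *A rule is $(\eta,\zeta)$-entropic for $\mathcal Q$ if, for all $P\in\mathcal Q$ and $g\in\mathcal G_a$,*
$$\big|\mathbb E_PT(g)-Pg\big|+\frac{\mathbb E_P(T(g)-Pg)^2}{Pg}\le\eta\operatorname{Ent}_P(g)+\zeta. \tag{2}$$

Given a rule $T^{(j)}$ for each input, we integrate the inputs out one at a time. Set $V_d=\max(a,\mathbb 1_{\mathcal F})$ and, for $j=d,\dots,1$,
$$V_{j-1}(x_1,\dots,x_{j-1})=\max\Big(a,\ T^{(j)}\big(V_j(x_1,\dots,x_{j-1},\cdot)\big)\Big). \tag{3}$$
Step $j$ uses only the $j$-th coordinates of the observations. The output $V_0$ is a number.

**Proposition 1** (see Appendix A.1 for the proof). *Suppose that each $T^{(j)}$ has size $k$ and is $(\eta,\zeta)$-entropic for $\mathcal Q_j$, with $\eta\ell\le1/2$. Then, for every $\mathcal F$ and $\mu\in\mathcal P$,*
$$\mathbb E_\mu|V_0-p_{\rm f}|\le2a+\bar R+2\sqrt{2p_{\rm f}\bar R},\qquad \bar R=2\eta\ell\,p_{\rm f}+2d\zeta .$$
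*If $\eta\le\kappa/\ell$ and $\zeta\le a/d$, the median of $r_\beta$ independent copies of $V_0$ is $\rho$-accurate. It uses $n=r_\beta k$ observations.*

The dimension enters only through $\zeta$. The reason is that the error at each step is charged to an entropy, and the $d$ entropies add up to about $p_{\rm f}\ell$ at most. This induction is modelled on the tensorization of hypercontractive and logarithmic Sobolev inequalities [7, 3], applied here to nonlinear estimators.

## 3. Application to the case where the marginal models are convex

Let $\mathcal Q$ be convex, with at least two elements. Any two of its elements can be written $(1-u)M$ and $(1+u)M$, where $M$ is their midpoint, $|u|\le1$ and $Mu=0$. For $\lambda>0$, define
$$N_{\mathcal Q}(\lambda)=\sup\left\{\frac{\log Me^{\lambda u}}{\lambda\,Mu^2}:\ (1\pm u)M\in\mathcal Q,\ Mu^2>0\right\}. \tag{4}$$
This modulus is nondecreasing in $\lambda$, and
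$$\lambda/2\le N_{\mathcal Q}(\lambda)\le(e^\lambda-1-\lambda)/\lambda. \tag{5}$$
The first inequality follows by replacing $u$ by $tu$ and letting $t\to0$. The second follows from $e^{\lambda u}\le1+\lambda u+u^2(e^\lambda-1-\lambda)$.

**Theorem 1.** *Let $\mathcal Q,\mathcal Q_1,\dots,\mathcal Q_d$ be convex marginal models, each with at least two elements.*

*(i) For every $\mathcal F$, there is a $\rho$-accurate estimator that uses*
$$n=3r_\beta\max_j\big\lceil12N_{\mathcal Q_j}(175\ell/\kappa)\big\rceil$$
*observations. In particular, (1) holds.*

*(ii) With a universal constant $C$,*
$$\frac15\log\Big(\frac1{4\beta}\Big)N_{\mathcal Q}(L/4)\ \le\ n^*(\mathcal Q,\alpha,\beta)\ \le\ C\log\Big(\frac1\beta\Big)N_{\mathcal Q}(CL).$$

Apart from a constant factor, the two bounds differ by the replacement of $\alpha$ by a fixed power. They have the same order whenever $N_{\mathcal Q}(2\lambda)=O(N_{\mathcal Q}(\lambda))$. The theorem follows from Proposition 1, from (1) with $\rho=1/4$, and from the next two statements.

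**Proposition 2** (see Appendix A.2 for the proof). *If $\mathcal Q$ is convex with at least two elements and $\lambda\ge128\ell$, there is a $(175/\lambda,0)$-entropic rule of size $3\lceil12N_{\mathcal Q}(\lambda)\rceil$.*

**Proposition 3** (see Appendix A.3 for the proof). *Let $\mathcal Q$ be any marginal model that contains two distinct laws $M$ and $(1+u)M$ with $|u|\le1$. Then, for $\lambda=L/4$,*
$$n^*(\mathcal Q,\alpha,\beta)\ge\frac15\log\Big(\frac1{4\beta}\Big)\frac{\log Me^{\lambda u}}{\lambda\,Mu^2}.$$

**Remark 3.1.** The lower bound uses only two input laws, each with identically distributed coordinates. Two-point bounds thus remain sharp, in the sense of Theorem 1(ii), although $\mathcal P$ is not convex.

## 4. Application to the case where the marginal models are arbitrary

Parametric families are seldom convex. For them we use the following condition, which involves a single input and does not involve $\mathcal F$.

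**Hypothesis 1** (with parameters $k,\varepsilon,\delta$). *There is a rule $I$ of size $k$ such that, for all $P\in\mathcal Q$ and all Borel $h:\mathbb R\to[0,1]$,*
$$|\mathbb E_PI(h)-Ph|\le\varepsilon(Ph+\delta),\qquad \mathbb E_P(I(h)-Ph)^2\le\varepsilon(Ph+\delta)^2 .$$

**Theorem 2** (see Appendix A.4 for the proof). *Suppose that each $\mathcal Q_j$ satisfies Hypothesis 1 with $\varepsilon=\kappa/(50\ell)$ and $\delta=a/d$. Then, for every $\mathcal F$, there is a $\rho$-accurate estimator that uses*
$$n=r_\beta\big(2k+1+\lceil1/\varepsilon\rceil\big)$$
*observations. In particular, (1) holds.*

For fixed $\rho$, the relative bias allowed for each input is of order $1/L$, whereas adding up the biases would require $1/d$. The proof applies $I$ only to the large values of $g$, and estimates the rest by an unbiased empirical mean.

**Remark 4.1.** Suppose that some rule estimates each $Ph$ within $\frac\varepsilon2(Ph+\delta)$ with probability at least $3/4$. The median of $C\log(2/(\varepsilon\delta))$ copies fails with probability at most $\varepsilon\delta^2/2$, so it satisfies Hypothesis 1. Hence, if one input can be handled with a sample size polynomial in $1/\varepsilon$ and $\log(1/\delta)$, then $d$ inputs can be handled, for fixed $\rho$ and $\beta$, with a sample size polynomial in $\log(d/\alpha)$.

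## 5. Applications

### 5.1. Nonparametric marginals

Whether nonparametric input models can lead to useful decision criteria is asked in [13, Section 6]. For $s>0$ and $B\ge2$, let $\mathcal H_{s,B}$ be the set of laws on $[0,1]$ with a density $f\ge1/2$ such that $\|f\|_{C^s}\le B$. This norm is the sum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and of the Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of the last one.

**Proposition 4** (see Appendix A.5 for the proof). *With constants that depend only on $s$ and $B$,*
$$n^*(\mathcal H_{s,B},\alpha,\beta)\asymp\log\frac1\beta\,\left(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\right)^{1+1/s}.$$

### 5.2. Regular parametric marginals

**Hypothesis 2.** *We have $\mathcal Q=\{P_\theta:\theta\in\mathbb T_0\}$, where $\mathbb T_0$ lies in a convex set $\mathbb T\subset\mathbb R^q$. The densities $f_\theta$, $\theta\in\mathbb T$, are positive on a common support and are $C^2$ in $\theta$. There is $K\ge1$ and, for each sample size $k$, an estimator $\widehat\theta_k\in\mathbb T$ such that, for all $\theta\in\mathbb T_0$,*
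$$\|\mathbb E_\theta\widehat\theta_k-\theta\|\le K/k,\qquad \mathbb E_\theta\exp\big(\sqrt k\,\|\widehat\theta_k-\theta\|/K\big)\le2 .$$

For $1\le r\le\infty$, let $\Lambda_r\in[1,\infty]$ be the smallest number such that, for all $\theta\in\mathbb T$,
$$\|\nabla_\theta f_\theta/f_\theta\|_{L^r(P_\theta)}\le\Lambda_r,\qquad\|\nabla^2_\theta f_\theta/f_\theta\|_{L^r(P_\theta)}\le\Lambda_r^2 .$$

**Proposition 5** (see Appendix A.6 for the proof). *Suppose that all marginals lie in a model $\mathcal Q$ satisfying Hypothesis 2. For every $\mathcal F$, there is a $\rho$-accurate estimator with*
$$n\le CK^2\Lambda_{\log(d/a)}^2\,\rho^{-2}\ell\log(1/\beta).$$
*If moreover $\Lambda_\infty<\infty$, $\mathbb T_0$ has nonempty interior and $\theta$ is identifiable, then $n^*(\mathcal Q,\alpha,\beta)\asymp L\log(1/\beta)$, with constants that depend on the family.*

Hypothesis 2 holds for any location-scale family with a smooth positive density $f$ on $\mathbb R$, when $\mathbb T_0$ is a compact subset of $\mathbb R\times(0,\infty)$. Indeed, let $\mathbb T$ be a compact rectangle in this half-plane with $\mathbb T_0$ in its interior. The map $\theta\mapsto(P_\theta(X\le0),P_\theta(X\le1))$ is a diffeomorphism onto an open set. A smooth cutoff gives a smooth map $\Gamma:[0,1]^2\to\mathbb T$ that inverts it on the image of $\mathbb T_0$. Let $\widehat\theta_k$ be $\Gamma$ applied to the two empirical frequencies. Taylor's formula bounds its bias, and Hoeffding's inequality bounds its exponential moment.

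Write $z$ for the standardized variable and $v=\log f$. The first derivatives of $\log f_\theta$ are combinations, with bounded coefficients, of $1$, $v'(z)$ and $zv'(z)$. The second derivatives also involve $v''(z)$, $zv''(z)$ and $z^2v''(z)$. Their moments give the following bounds for $\rho=1/4$, where $D=\log(d/\alpha)$. The lognormal and the two-parameter Weibull families reduce to location-scale families by taking logarithms.

| Marginals (parameters in a compact set) | $\Lambda_r$ | $n/\log(1/\beta)$ |
|---|---|---|
| Student, with fixed degrees of freedom | $O(1)$ | $O(L)$ |
| Gaussian, lognormal, logistic | $O(r)$ | $O(LD^2)$ |
| Gumbel, Weibull | $O(r\log r)$ | $O(LD^2\log^2D)$ |

We do not claim that the last two rows are optimal.

**Remark 5.1.** The proof uses the rule $I(h)=P_{\widehat\theta_k}h$. Replacing this integral by an average over $\lceil1/(\varepsilon\delta)\rceil$ simulated points leaves the bias unchanged and adds at most $2\varepsilon(Ph+\delta)^2$ to the mean squared error. Proposition 5 therefore also holds with finitely many code evaluations. They form a tensor grid, whose size is exponential in $d$.

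### 5.3. Comparison with the plug-in estimator

These bounds cannot be obtained by a finer analysis of the estimator $\widehat P_{n,m}$ of [13]. Take inputs $\mathcal N(\theta_j,1)$, estimate each $\theta_j$ by its sample mean, and let
$$\mathcal F=\big\{\|\boldsymbol x\|^2>(1+\tfrac1{2n})d\big\}.$$
At $\boldsymbol\theta=0$, a resampled point has the unconditional law $\mathcal N(0,(1+1/n)I_d)$. The inequality $\mathbb P(|\chi_d^2/d-1|\ge t)\le2e^{-dt^2/8}$, valid for $0<t<1$, shows that $p_{\rm f}$ and $1-\mathbb E\widehat P_{n,m}$ are both at most $2e^{-d/(128n^2)}$.

If $d\ge128n^2\log(4/\alpha)$, then $p_{\rm f}\le\alpha/2$. Yet Markov's inequality gives $\mathbb P(\widehat P_{n,m}<\alpha)\le\alpha$ for every $m$. The plug-in criterion thus needs $n\ge c\sqrt{d/L}$ on this example, whereas Proposition 5 is polylogarithmic in $d$.

Some regularity is needed for any gain over Monte Carlo. Uniform laws with unknown endpoints satisfy the consistency hypothesis of [13]. But with $\mathcal F=(1-\alpha,1]$, a test must separate the uniform laws on $[0,1-\alpha]$ and $[0,1]$. Their Kullback–Leibler divergence is at most $2\alpha$, so (A.9) below forces $n\ge\log(1/(4\beta))/(2\alpha)$.

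## 6. Conclusions and prospect

For independent inputs and an arbitrary failure domain, the number of observations needed for certification is controlled by a one-dimensional estimation problem. For convex marginal models it is bounded independently of the number of inputs, and it is described by the modulus (4).

The results concern the information in the data, and they do not yet give a practical procedure. The constants are large, and evaluating (3) directly is expensive. Whether the same sample sizes can be reached with a number of code evaluations polynomial in $d/\alpha$ is open. Dependent inputs, and the optimal rates for the families of Section 5.2 with unbounded scores, are also left for future work.

## A. Proofs

For $x\ge0$ and $y>0$, let
$$\Psi_y(x)=x\log(x/y)-x+y=\int_y^x\frac{x-t}{t}\,dt .$$
With $\bar g=Pg$, we have $P\Psi_y(g)=\operatorname{Ent}_P(g)+\Psi_y(\bar g)$. In particular, $\operatorname{Ent}_P(g)=P\Psi_{\bar g}(g)$. For every $\tau>0$,
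$$\frac{(x\wedge\tau-y\wedge\tau)^2}{2\tau}\le\Psi_y(x)\le\frac{(x-y)^2}{y}. \tag{A.1}$$
The first inequality follows by restricting the integral to $t\le\tau$, and the second from $\log z\le z-1$. Consequently,
$$\operatorname{Var}_P(g\wedge\tau)\le2\tau\operatorname{Ent}_P(g). \tag{A.2}$$

### A.1. Proof of Proposition 1

Write $p=p_{\rm f}$. Let $\mathcal D_j$ consist of the $j$-th coordinates of the observations and the auxiliary randomness of $T^{(j)}$. The $\mathcal D_j$ are independent, and the function $V_j$ depends only on $\mathcal D_{>j}$. For $g=V_j(x_1,\dots,x_{j-1},\cdot)\in\mathcal G_a$, set
$$T_j=T^{(j)}(g),\qquad \bar V_j=P_jg,\qquad J_j=\operatorname{Ent}_{P_j}(g),\qquad e_j=\eta J_j+\zeta .$$
These are functions of $\boldsymbol x$ and of the data. Below, $\mathbb E$ integrates over the data and over an independent $\boldsymbol x\sim\mu$. Let $S=\sum_j\mathbb EJ_j$ and $R=\sum_j\mathbb Ee_j=\eta S+d\zeta$.

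Let $\psi$ be a function on $[0,1]$ with a Lipschitz derivative, such that $0\le\psi''(x)\le1/x$ almost everywhere. Taylor's formula and (A.1) give
$$\psi(t)\le\psi(y)+\psi'(y)(t-y)+(t-y)^2/y. \tag{A.3}$$
Suppose also that $\psi$ vanishes on $[0,a]$ and that $|\psi'|\le H$ with $H\ge1$. Then $\psi(V_{j-1})=\psi(T_j)$. Applying (2) conditionally on $\boldsymbol x$ and $\mathcal D_{>j}$ gives
$$\mathbb E\psi(V_{j-1})\le\mathbb E\psi(\bar V_j)+H\,\mathbb Ee_j. \tag{A.4}$$

*Step 1: total entropy.* Take $\psi(x)=\Psi_a(x\vee a)$ and $H=\ell$. On $[a,1]$ this function differs from $x\log x$ by an affine function, so $\mathbb E\psi(\bar V_j)=\mathbb E\psi(V_j)-\mathbb EJ_j$. Summing (A.4) over $j$ gives
$$0\le\mathbb E\psi(V_0)\le p\,\psi(1)-S+\ell R .$$
Since $\psi(1)\le\ell$, we get $R\le\eta\ell(p+R)+d\zeta$. As $\eta\ell\le1/2$, it follows that $R\le\bar R$.

*Step 2: overestimation.* Take $\psi(x)=\int_0^x\min\{1,\log_+(t/a)\}\,dt$ and $H=1$. Then $x-2a\le\psi(x)\le x$. By Jensen's inequality, $\mathbb E\psi(\bar V_j)\le\mathbb E\psi(V_j)$. Summing (A.4) gives
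$$\mathbb EV_0\le p+2a+R .$$

*Step 3: underestimation.* We show that $\mathbb E(p-V_0)_+^2\le2pR$, which is trivial if $p=0$. Otherwise let $\omega(z)=(p-z)_+^2/(2p)$. This function is nonincreasing, satisfies (A.3), and has $|\omega'|\le1$. Put
$$Z_j=\int V_j\,d\mu=\int\bar V_j\,d\mu,\qquad\Delta_j=\int(T_j-\bar V_j)\,d\mu .$$
Then $Z_j$ depends only on $\mathcal D_{>j}$, and $Z_{j-1}\ge Z_j+\Delta_j\ge0$. By the Cauchy–Schwarz inequality,
$$\frac{\Delta_j^2}{Z_j}\le\int\frac{(T_j-\bar V_j)^2}{\bar V_j}\,d\mu .$$
Hence (A.3) and (2) give
$$\mathbb E\omega(Z_{j-1})\le\mathbb E\omega(Z_j+\Delta_j)\le\mathbb E\omega(Z_j)+\mathbb Ee_j .$$
Since $Z_d\ge p$ and $Z_0=V_0$, summing gives $\mathbb E\omega(V_0)\le R$, as claimed.

The first assertion now follows from $|V_0-p|=(V_0-p)+2(p-V_0)_+$.

Under the conditions of the second assertion, $\bar R\le4\kappa(p\vee\alpha)$. Therefore
$$\mathbb E|V_0-p|\le\big(6\kappa+2\sqrt{8\kappa}\big)(p\vee\alpha)\le\frac\rho4(p\vee\alpha).$$
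By Markov's inequality, each copy has an error of at least $\rho(p\vee\alpha)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r_\beta/8}\le\beta$. ∎

### A.2. Proof of Proposition 2

Write $N=N_{\mathcal Q}(\lambda)$ and fix $g\in\mathcal G_a$. We build one estimator for each scale by duality, in the manner of [9, 14]. We then choose the scale from the data, in the spirit of [12].

*Step 1: duality at a fixed scale.* For $\tau>0$, let
$$\mathcal Q^\tau=\{P\in\mathcal Q:Pg<\tau\},\qquad h=(g-\tau)_+,\qquad G=\tau+h,\qquad w=\Psi_\tau(G).$$
We claim that there is a function $\phi$, with $|\phi|\le2N\tau$, such that
$$|P(\phi-h)|+\frac{P\phi^2}{4N\tau}\le\frac2\lambda Pw\qquad\text{for all }P\in\mathcal Q^\tau. \tag{A.5}$$
If $\tau\ge1$, then $h=w=0$ and we take $\phi=0$. If $\mathcal Q^\tau$ is empty there is nothing to prove.

For $P,Q\in\mathcal Q^\tau$ and $t\in[0,1]$, put $M=tQ+(1-t)P$. Define $v$, with $|v|\le1$, by $vM=tQ-(1-t)P$. Consider
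$$\mathcal L=M\big(v(h-\phi)\big)+\frac{M\phi^2}{4N\tau}-\frac2\lambda Mw .$$
As a function of $\phi$, this is convex and lower semicontinuous on the weak* compact ball $\{|\phi|\le2N\tau\}$ of $L^\infty(\mathbb R)$. It is affine in the pair $(tQ,(1-t)P)$, which ranges over a convex set. Under these conditions, Fan's theorem [6] gives $\min_\phi\sup\mathcal L=\sup\min_\phi\mathcal L$. The choices $t=0$ and $t=1$ give the two signs in (A.5). So it suffices to show that $\min_\phi\mathcal L\le0$ for each $(t,P,Q)$. With $\phi=2N\tau v$, this amounts to
$$M(vh)\le\frac2\lambda Mw+N\tau\,Mv^2. \tag{A.6}$$

Write $v=\bar v+2u$ with $\bar v=Mv=2t-1$. A direct computation gives $uM=t(1-t)(Q-P)$. Hence $(1\pm u)M$ are mixtures of $P$ and $Q$, and they belong to $\mathcal Q$.

We use the entropy inequality $M(Gf)\le\operatorname{Ent}_M(G)+MG\cdot\log Me^f$ [3, Chapter 4] with $f=\lambda u$. Together with (4) and $MG\le2\tau$, it yields
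$$2M(uh)=2M(uG)\le\frac2\lambda\operatorname{Ent}_M(G)+4N\tau\,Mu^2 .$$
Next, (A.1) with truncation level $2\tau$ gives $\Psi_\tau(MG)\ge(Mh)^2/(4\tau)$. Using (5), we obtain
$$\bar v\,Mh\le\frac{(Mh)^2}{2\lambda\tau}+\frac{\lambda\tau}2\bar v^2\le\frac2\lambda\Psi_\tau(MG)+N\tau\bar v^2 .$$
Add the last two displays. Since $\operatorname{Ent}_M(G)+\Psi_\tau(MG)=Mw$ and $Mv^2=\bar v^2+4Mu^2$, this proves (A.6).

The function $\phi$ can be chosen measurably in $g$. View $\mathcal G_a$ as a closed subset of $L^1$ of the standard Gaussian measure. For each $P\in\mathcal Q$, the condition "$Pg\ge\tau$, or (A.5) holds at $P$" is closed in $(g,\phi)$. The admissible pairs thus form a closed set, with nonempty sections in a compact metrizable ball. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection $g\mapsto\phi$. Taking the upper limit of dyadic averages gives a version that is jointly measurable in $(g,x)$.

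*Step 2: the estimator at scale $\tau$.* Let $S_\tau$ be the empirical mean of $g\wedge\tau+\phi$ over $\lceil12N\rceil$ observations. Fix $P\in\mathcal Q$, and put
$$\bar g=Pg,\qquad b=2\operatorname{Ent}_P(g)/\lambda .$$
Since $\operatorname{Ent}_P(g)\le\ell\bar g$, we have $b\le\bar g/64$.

Let $\tau>\bar g$. Then $w\le\Psi_{\bar g}(g)$, so (A.5) gives $|P(\phi-h)|\le b$ and $P\phi^2\le4N\tau b$. By (A.2) and (5), $\operatorname{Var}_P(g\wedge\tau)\le2N\tau b$. Thus $\operatorname{Var}_P(g\wedge\tau+\phi)\le12N\tau b$, and
$$|\mathbb ES_\tau-\bar g|\le b,\qquad\mathbb E(S_\tau-\bar g)^2\le\tau b+b^2\le2\tau b\qquad(\tau>\bar g). \tag{A.7}$$

*Step 3: choice of the scale.* Let $\tau$ range over the powers of two in $(a,2]$. Compute three families $S_\tau,S'_\tau,S''_\tau$ on disjoint blocks of observations. Let $\widehat\tau$ be the largest scale with $\min(S'_\tau,S''_\tau)\ge\tau/4$, or the smallest scale if there is none.

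Let $\tau_0$ be the scale in $(\bar g,2\bar g]$. If $\widehat\tau<\tau_0$, then $S'_{\tau_0}$ or $S''_{\tau_0}$ is below $\bar g/2$. By (A.7) and Chebyshev's inequality, this has probability at most $32b/\bar g$.

If $\widehat\tau=\tau\ge8\bar g$, then both $S'_\tau$ and $S''_\tau$ are at least $\bar g+\tau/8$. This has probability at most $(128b/\tau)^2\le4\bar g^2/\tau^2$. Summing over the scales, we obtain
$$\mathbb P(\widehat\tau<\tau_0)\le32b/\bar g,\qquad\mathbb E\widehat\tau\le8\bar g+\sum_{\tau\ge8\bar g}\frac{4\bar g^2}\tau\le9\bar g. \tag{A.8}$$

*Step 4: the rule.* Let $T(g)$ be the projection of $S_{\widehat\tau}$ onto $[0,2\widehat\tau]$. It lies in $[0,1]$: either $2\widehat\tau\le1$, or $\widehat\tau\ge1$ and $S_{\widehat\tau}$ is the empirical mean of $g$. We bound the left side of (2) conditionally on $\widehat\tau=\tau$.

If $\tau\ge\tau_0$, then $\bar g$ lies in $[0,2\tau]$, at distance at least $\bar g$ from both ends. So $|T-\bar g|\le|S_\tau-\bar g|$, and
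$$|T-S_\tau|\le(|S_\tau-\bar g|-\bar g)_+\le\frac{(S_\tau-\bar g)^2}{4\bar g}.$$
By (A.7), the conditional left side of (2) is at most $b+\frac52\tau b/\bar g$.

If $\tau<\tau_0$, then $\tau\le\bar g$ and $|T-\bar g|\le\bar g$. The conditional left side is at most $2\bar g$.

Averaging with (A.8) gives the bound $(1+22.5+64)\,b=175\operatorname{Ent}_P(g)/\lambda$. ∎

### A.3. Proof of Proposition 3

Let $Q=(1+u)M$ and $\gamma=\lambda^{-1}\log Me^{\lambda u}\in(0,1]$. Take $d=\lceil4/\gamma\rceil\le5/\gamma$, and define
$$W_i=\prod_{j\le i}(1+u(x_j)),\qquad E=\Big\{\max_{i\le d}W_i\ge2\Big\}.$$
Decomposing $E$ according to the first index with $W_i\ge2$ shows that $Q^{\otimes d}(E)\ge2M^{\otimes d}(E)$.

We claim that $Q^{\otimes d}(E)\ge\alpha$. Suppose not. Restart the product each time it reaches $2$. Each factor is at most $2$, so each completed product is less than $4$. Thus $W_d\ge4^i$ requires at least $i$ completed products, and by the strong Markov property this has probability at most $\alpha^i$ under $Q^{\otimes d}$. Since $\lambda\ge1$, we have $16^\lambda\alpha=(16/e^4)^\lambda\le0.3$. Hence
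$$Q^{\otimes d}(W_d^{2\lambda})\le\sum_{i\ge0}16^{\lambda(i+1)}\alpha^i\le16^\lambda/0.7<e^{4\lambda}.$$

On the other hand, for $|z|\le1$,
$$(1+z)^{2\lambda+1}-1-(2\lambda+1)z\ge e^{\lambda z}-1-\lambda z .$$
Indeed, the difference vanishes at $0$ and its derivative has the sign of $z$, because $(1+z)^2\ge e^z$ on $[0,1]$ and $(1+z)^2\le e^z$ on $[-1,0]$. As $Mu=0$, it follows that
$$Q^{\otimes d}(W_d^{2\lambda})=\big(M(1+u)^{2\lambda+1}\big)^d\ge e^{\lambda\gamma d}\ge e^{4\lambda}.$$
This contradiction proves the claim.

By Lyapunov's theorem, the range of a nonatomic measure with values in $\mathbb R^2$ is convex. So there is $\mathcal F\subset E$ with $Q^{\otimes d}(\mathcal F)=\alpha$ and $M^{\otimes d}(\mathcal F)\le\alpha/2$.

The two error probabilities of any test between laws $\nu$ and $\nu'$ add up to at least $\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ [15, Lemma 2.6]. A test between $\mu$ and $\mu'$ with $n$ observations and both errors at most $\beta$ therefore requires
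$$n\,\mathrm{KL}(\mu\|\mu')\ge\log\frac1{4\beta}. \tag{A.9}$$
Here $\mathrm{KL}(Q^{\otimes d}\|M^{\otimes d})\le d\,Mu^2\le5Mu^2/\gamma$, which gives the result. ∎

### A.4. Proof of Theorem 2

Fix $P\in\mathcal Q_j$ and $g\in\mathcal G_a$, and write $\bar g=Pg$ and $J=\operatorname{Ent}_P(g)$. Split the observations into four blocks. They provide two independent copies $I,I'$ of the rule in Hypothesis 1, one observation $X_0$, and an empirical average $A$ over $\lceil1/\varepsilon\rceil$ points. Set
$$\tau=4\max\big(I(g),g(X_0)\big),\qquad h=(g-\tau)_+,\qquad T(g)=A(g\wedge\tau)+(1-\tau)\,I'\Big(\frac h{1-\tau}\Big),$$
where the last term is omitted if $\tau\ge1$. Then $T(g)\in[0,1]$.

Given $\tau$, the two terms are independent and the first is unbiased for $P(g\wedge\tau)$. The conditional bias is at most $\varepsilon(Ph+\delta)$. By (A.2), the conditional mean squared error is at most $2\varepsilon\tau J+\varepsilon(Ph+\delta)^2$. Since $Ph+\delta\le2\bar g$, the left side of (2) is at most
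$$3\varepsilon(\mathbb E[Ph]+\delta)+2\varepsilon J\,\mathbb E\tau/\bar g .$$

Hypothesis 1 gives $\mathbb EI(g)\le3\bar g$, so $\mathbb E\tau\le16\bar g$. Moreover,
$$h\le(g-2\bar g)_++4\big(\bar g/2-g(X_0)\big)_+ .$$
The tangents to $\Psi_{\bar g}$ at $2\bar g$ and $\bar g/2$ show that
$$\Psi_{\bar g}(x)\ge\log2\,\big[(x-2\bar g)_++(\bar g/2-x)_+\big].$$
Therefore $\mathbb E[Ph]\le4J/\log2\le6J$.

The rule is thus $(50\varepsilon,3\varepsilon\delta)$-entropic. Since $50\varepsilon=\kappa/\ell$ and $3\varepsilon\delta\le a/d$, Proposition 1 applies. ∎

### A.5. Proof of Proposition 4

Constants may depend on $s$ and $B$. The model is convex. By Theorem 1 and (5), it suffices to prove that its modulus satisfies $N(\lambda)\asymp(\lambda/\log\lambda)^{1+1/s}$ for large $\lambda$.

*Upper bound.* Let $f_0,f_1$ be distinct densities in the model. Put $w=f_1-f_0$, so that $u=w/(f_0+f_1)$, and let $t=\|u\|_\infty\le\|w\|_\infty$. On an interval of length $h\le1$, the function $w$ is within $Ch^s$ of a Taylor polynomial. Equivalence of norms for polynomials gives
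$$\|w\|_\infty\le C\big(h^{-1/2}\|w\|_2+h^s\big).$$
Taking $h=c\|w\|_\infty^{1/s}$ with $c$ small, we obtain $Mu^2\ge\|w\|_2^2/(4B)\ge ct^{2+1/s}$.

Also, $\log Me^{\lambda u}$ is at most both $\lambda t$ and $\lambda^2e^{\lambda t}Mu^2$. So the ratio in (4) is at most
$$\min\big(Ct^{-1-1/s},\ \lambda e^{\lambda t}\big).$$
If $t\ge\log\lambda/(2s\lambda)$, the first term has the required order. Otherwise the second is at most $\lambda^{1+1/(2s)}$, which is of smaller order.

*Lower bound.* Let $M$ be uniform on $[0,1]$. Fix a smooth function $\chi$ supported in $(0,1)$, with mean zero and $|\chi|\le1$, that equals $1$ on an interval of length $1/4$. Take
$$u(x)=t\chi(x/h),\qquad t=c_0h^s=\frac{4\log\lambda}{s\lambda}.$$
For a small constant $c_0$ and large $\lambda$, both densities $1\pm u$ belong to the model. Moreover, $Mu^2\le t^2h$ and
$$\log Me^{\lambda u}\ge\lambda t-\log(4/h)\ge\lambda t/2 .$$
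Hence $N(\lambda)\ge1/(2th)\ge c(\lambda/\log\lambda)^{1+1/s}$. ∎

### A.6. Proof of Proposition 5

Let $\delta=a/d$, $r=\log(1/\delta)$ and $\Lambda=\Lambda_r$, which we may assume finite. For $0\le h\le1$, put $G(\theta)=P_\theta h+\delta$. By Hölder's inequality and $\delta^{-1/r}=e$,
$$\int h\|\nabla f_\theta\|\le\Lambda(P_\theta h)^{1-1/r}\le e\Lambda G(\theta),\qquad\int h\|\nabla^2f_\theta\|\le e\Lambda^2G(\theta).$$

Fix $\theta\in\mathbb T_0$, and write $t=\|\widehat\theta_k-\theta\|$. By Fubini's theorem and Grönwall's lemma, $G\le e^{e\Lambda t}G(\theta)$ on the segment from $\theta$ to $\widehat\theta_k$. Taylor's formula with integral remainder then gives
$$|G(\widehat\theta_k)-G(\theta)|\le e\Lambda t\,e^{e\Lambda t}G(\theta),$$
$$\Big|G(\widehat\theta_k)-G(\theta)-(\widehat\theta_k-\theta)\cdot\int h\nabla f_\theta\Big|\le e\Lambda^2t^2e^{e\Lambda t}G(\theta).$$

If $\sqrt k\ge4eK\Lambda$, Hypothesis 2 implies $\mathbb E[t^2e^{2e\Lambda t}]\le CK^2/k$. The expectation of the linear term is at most $eK\Lambda G(\theta)/k$ in absolute value. Thus $I(h)=P_{\widehat\theta_k}h$ satisfies Hypothesis 1 with $\varepsilon=CK^2\Lambda^2/k$. Theorem 2 gives the upper bound, which does not depend on $d$ when $\Lambda_\infty<\infty$.

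In that case, $|\log(f_{\theta'}/f_\theta)|\le\Lambda_\infty\|\theta'-\theta\|$ almost everywhere. Let $\theta'\to\theta$ in $\mathbb T_0$ with $\theta'\ne\theta$, and set $u=f_{\theta'}/f_\theta-1$. Then $u\not\equiv0$ and $\|u\|_\infty\to0$, so the ratio in Proposition 3 tends to $\lambda/2=L/8$. Hence
$$n^*(\mathcal Q,\alpha,\beta)\ge\frac L{40}\log\frac1{4\beta}.\qquad∎$$
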